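# Model-free Inference on Optimal Dynamic Treatment Regimes at the Single-Stage Rate, Uniformly over Exceptional Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coefficients of the optimal linear decision rule at one stage of a multi-stage trial, with no model for the outcome regressions. For a single stage with $b$ derivatives, smoothing the empirical value attains the rate $n^{-b/(2b+1)}$. We show that backward induction with this estimator has worst-case rate no better than $n^{-1/4}$, whatever the smoothness and bandwidth. We then propose an estimator that relearns the later decisions on each candidate decision boundary. When the optimal later rules are linear, it attains $n^{-b/(2b+1)}$ for any fixed number of stages, with no uniqueness or margin condition at the later stages. For later rules of VC dimension $v$ the rate is $(v/n)^{b/(2b+1)}$, and we prove a matching lower bound. A confidence region and weighted bootstrap intervals have asymptotically exact coverage, uniformly over exceptional laws and all laws near them.

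## 1 Introduction

Chronic diseases are managed through a sequence of decisions, and the best first treatment depends on what will be done afterwards. Investigators who run a sequentially randomized trial want to know which covariates should drive that first decision, and how precisely the trial determines their coefficients.

The main obstacle was identified by Robins (2004). The effect of the first treatment involves a maximum over later treatments. This maximum is not differentiable at *exceptional laws*, under which some patients gain nothing from either option at a later stage. Regular estimation is then impossible (Hirano and Porter, 2012). Remedies include projection (Robins, 2004), the $m$-out-of-$n$ bootstrap (Chakraborty et al., 2013), adaptive bounds (Laber et al., 2014), and modified forms of Q-learning (Song et al., 2015; Cheng et al., 2026). Their parameters describe the optimal rule only if a model for the Q-functions or treatment contrasts is correct.

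For a single stage, Wu and Wang (2021) dispensed with such models. Following Horowitz (1992), they smoothed the empirical value and justified a weighted bootstrap. Their rate approaches $n^{-b/(2b+1)}$, which is optimal in the related binary response model (Horowitz, 1993). They left exceptional laws open.

For several stages, model-free methods (Zhang et al., 2013; Zhao et al., 2015; Sakaguchi, 2021; Laha et al., 2024) have mainly been studied through the value of the learned regime. Jiang et al. (2019) give inference for the minimizer of a surrogate loss, and Luedtke and van der Laan (2016) give inference for the optimal value. To our knowledge, neither the optimal rate for the first-stage coefficients nor a uniformly valid interval for them is known in the model-free setting.

This paper obtains both. The idea is to smooth before maximizing over later decisions. The optimal Q-function can have kinks, but it is an upper envelope of smooth functions. Moreover, the first-stage coefficients depend only on its values along the decision boundary. Learning the later decisions for patients on that boundary reduces the error caused by exceptional laws to the order of the ordinary smoothing bias. The undersmoothing already needed for one stage then removes both errors.

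Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the conditions and lemmas, and Appendix B proves the theorems.

## 2 Proposed Methods

### 2.1 Problem Setup

We observe $n$ independent copies of $(x,A_1,\xi_2,A_2,\dots,\xi_T,A_T,Y)$, and $P_n$ denotes the sample average. The baseline covariates are $x=(x_1,\tilde x)$, where $\tilde x\in\mathbb R^k$ may contain an intercept and $x_1$ has conditional density $f(x)=f(x_1\mid\tilde x)$. The later covariates $\xi_t$ are arbitrary. Each $A_t\in\{0,1\}$ is assigned by an independent fair coin, and large $Y$ is desirable.

A *continuation* $d=(d_2,\dots,d_T)$ consists of rules that map the history before $A_t$ to a treatment. Put
$$\Gamma(d)=2^TY\prod_{t=2}^T I(A_t=d_t),\qquad W(d)=(2A_1-1)\Gamma(d),$$
and $Q^d(x,a)=E\{\Gamma(d)I(A_1=a)\mid x\}$. Under the usual causal assumptions, $Q^d(x,a)$ is the mean outcome from giving $a$ and then following $d$.

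We fix versions of the conditional laws, so that $Q^d$ is defined at every $x$. Dynamic programming gives a continuation $d^{\rm opt}$, possibly not unique, such that $Q:=Q^{d^{\rm opt}}\ge Q^d$ everywhere for all $d$.

Let $\tau(x)=Q(x,1)-Q(x,0)$ and $z_\theta=x_1+\tilde x^\top\theta$. The first-stage rule $I(z_\theta>0)$, followed by optimal care, has value
$$V(\theta)=E\{Q(x,0)+\tau(x)I(z_\theta>0)\}.$$
The target $\theta_0$ is an interior maximizer of $V$ over a compact set $\Theta\subset\mathbb R^k$.

### 2.2 Challenges of Inference Based on Backward Induction

Our negative results use the following *basic design*. Take $T=2$, $\tilde x=1$ and $\Theta=[-1/2,1/2]$. Let $x_1$ be uniform on $[-1,1]$, let $\xi=\xi_2$ be independent of $(x_1,A_1)$, and let $Y\in\{-1,1\}$.

Let $\mathcal E$ be the family in which $\xi$ is uniform on two points $\{\delta,1\}$ and
$$E(Y\mid x_1,A_1,\xi,A_2)=A_1\Big\{\frac{x_1-2y_0}{8}+A_2I(\xi=\delta)\frac{x_1}{4}\Big\},$$
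with $0<\delta<1$ and $0\le y_0\le1/8$. Both optimal rules are linear. The second is $d_0$ in the class $d_\gamma=I(x_1>\gamma\xi)$, $|\gamma|\le1$. The first has $\theta_0=-y_0$, because
$$\tau(x_1)=\{x_1-2y_0+(x_1)_+\}/8.$$

Backward induction with the smoothed estimator computes
$$\hat\gamma\in\arg\max_{|\gamma|\le1}P_n\Gamma(d_\gamma),\qquad \hat\theta^{\rm BI}\in\arg\max_{\theta\in\Theta}P_n\{W(d_{\hat\gamma})\bar K(z_\theta/h)\}.$$
Here $\bar K(u)=\int_{-\infty}^uK$ for a kernel $K$, and $h=0$ means that $I(z_\theta>0)$ is used.

Two things go wrong. First, noise from patients with no second-stage effect determines $\hat\gamma$. The resulting mistakes cost little on average, but they fall on patients near the first-stage threshold. Second, $\tau$ has a kink although the outcome regression is linear in $x_1$, so higher-order kernels do not remove the bias. Theorem 3 quantifies both failures.

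### 2.3 Estimation on the Decision Boundary

Call a continuation *frozen* if it does not use $x_1$. Write $x_\theta=(-\tilde x^\top\theta,\tilde x)$ for the point of the boundary $\{z_\theta=0\}$ with covariates $\tilde x$. On that boundary $x_1$ is a function of $\tilde x$, so some frozen continuation is optimal there. Define
$$\Psi(\theta)=E\{\tilde x f(x_\theta)\tau(x_\theta)\},\qquad \rho(\theta,g)=\sum_{a=0}^1E\big[f(x_\theta)\{Q(x_\theta,a)-Q^g(x_\theta,a)\}\big].$$
Then $\Psi$ is the gradient of $V$, and $\rho(\theta,g)\ge0$ is the regret of $g$ on the boundary.

The user chooses a countable class $\mathcal G$ of frozen continuations. Let $v\in\{1,\dots,n\}$ bound the VC dimension of the events $\{A_t=g_t\text{ for all }t\ge2\}$, $g\in\mathcal G$. The approximation error of $\mathcal G$ is
$$\Delta=\sup_{\theta\in\Theta}\inf_{g\in\mathcal G}\rho(\theta,g).$$
It vanishes in two leading cases.

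* **Linear later rules.** Suppose each $d_t^{\rm opt}$ is a linear rule in $x_1$ and in features of the remaining history that include $1$ and $\tilde x$. Substituting $x_1=-\tilde x^\top\theta$ leaves a linear rule in those features. Such rules are pointwise limits of rules with rational coefficients, which we take as $\mathcal G$. Then $\Delta=0$, and for fixed $T$, $v$ is of the order of the total number of coefficients.
* **Discrete tailoring variables.** If $\tilde x$ and the $\xi_t$ take finitely many values, let $\mathcal G$ contain all frozen continuations. Then $\Delta=0$ with no restriction on the optimal later rules.

Let $L$ be a kernel of order $b$ that vanishes on $[-1/2,1/2]$. Write $L_\ell(u)=L(u/\ell)/\ell$, and set
$$\ell=\tfrac12(v/n)^{1/(2b+1)},\qquad \varepsilon_n=(v/n)^{b/(2b+1)}.$$
For each candidate $\theta$, learn a continuation and estimate the gradient:
$$\hat g_\theta\in\arg\max_{g\in\mathcal G}P_n\{L_\ell(z_\theta)\Gamma(g)\},\qquad \hat\Psi(\theta)=P_n\{L_\ell(z_\theta)\tilde xW(\hat g_\theta)\}.\tag{1}$$
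The estimator is
$$\hat\theta\in\arg\min_{\theta\in\Theta_n}\|\hat\Psi(\theta)\|,\tag{2}$$
where $\Theta_n\subset\Theta$ is a finite $1/n$-net. Ties in (1) and (2) are broken by fixed enumerations.

### 2.4 Confidence Regions and the Weighted Bootstrap

Let $K$ be a second kernel of order $b$, with a bandwidth $h$ much smaller than $\ell$. Put
$$\zeta_i(\theta)=\sqrt{h/n}\,K_h(z_{\theta,i})\,\tilde x_iW_i(\hat g_\theta),\qquad S(\theta)=\sum_i\zeta_i(\theta),\qquad \hat D(\theta)=\sum_i\zeta_i(\theta)\zeta_i(\theta)^\top.$$
The observations that enter $S(\theta)$ have zero weight in (1), so no random sample split is needed. Omitting a central band resembles the "donut" design of Barreca et al. (2011). Inverting the score test, as in Anderson and Rubin (1949) and Robins (2004), gives
$$\mathcal C=\{\theta\in\Theta:\ S(\theta)^\top\hat D(\theta)^{-}S(\theta)\le\chi^2_{k,1-\alpha}\},$$
where $\hat D^-$ is the Moore–Penrose inverse.

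For individual coefficients, form the matrix whose $j$th column is $\{\hat\Psi(\hat\theta-he_j)-\hat\Psi(\hat\theta+he_j)\}/(2h)$, with $e_j$ the $j$th unit vector. Raise its singular values to at least a fixed $c_J>0$ and call the result $\hat J$. Let $r_i$ be i.i.d. weights with mean one and variance one, independent of the data. Define
$$\check\theta=\hat\theta+(nh)^{-1/2}\hat J^{-1}S(\hat\theta),\qquad \check\theta^*=\hat\theta+(nh)^{-1/2}\hat J^{-1}\sum_ir_i\zeta_i(\hat\theta).$$
If $q^*_u$ is the conditional $u$-quantile of $\check\theta_j^*-\check\theta_j$, the interval for $\theta_{0j}$ is
$$[\check\theta_j-q^*_{1-\alpha/2},\ \check\theta_j-q^*_{\alpha/2}].\tag{3}$$
No optimization is repeated during resampling.

## 3 Statistical Properties

Appendix A lists the conditions, and the kernel condition (K) is assumed throughout. Conditions (A1) and (A2) bound moments and densities. Condition (A3) requires smoothness of order $b\ge1$ in the single variable $x_1$. Condition (A4) identifies the first-stage rule. None of them restricts how small the later treatment effects may be.

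Constants $c,C>0$ depend only on $k$, $T$, the kernels and the constants in these conditions, and in Section 3.2 also on $\alpha$ and $c_J$.

### 3.1 Rate of Convergence and Its Optimality

**Theorem 1.** Under (A1)–(A4), for every $n$ and every $\lambda\ge1$,
$$P\big\{\|\hat\theta-\theta_0\|>\lambda(\varepsilon_n+\Delta)\big\}\le C\lambda^{-1/2}.$$
In particular, if the optimal later rules are linear in a fixed number of features, then $\hat\theta-\theta_0=O_p(n^{-b/(2b+1)})$ uniformly.

For the converse, consider the basic design and a class $\mathcal G$ of rules based on $\xi$. Say that an error $s$ is *unavoidable* if every estimator $\tilde\theta$ has $P(|\tilde\theta-\theta_0|\ge s)\ge1/3$ under some law that satisfies (A1)–(A4) and has $\Delta=0$.

**Theorem 2.** Let $1\le v\le n$.

1. For some class of VC dimension at most $v$, the error $c\varepsilon_n$ is unavoidable.
2. For every class of VC dimension at least $v$, the error $c\varepsilon_n/\log(ev)$ is unavoidable.
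3. For every class of infinite VC dimension, the error $c$ is unavoidable at every sample size.

**Remark 1.** For a fixed class there are thus only two possibilities. If its VC dimension is finite, the minimax rate is the single-stage rate. Otherwise no estimator is uniformly consistent.

The approximation term in Theorem 1 also covers nonparametric later stages.

**Corollary 1.** Let $T=2$, and let the nonconstant coordinates of $(\tilde x,\xi_2)$ lie in $[0,1]^p$. Assume (A1)–(A4). Suppose that, for each $\theta\in\Theta$ and each first treatment, the second-stage treatment contrast at $x_1=-\tilde x^\top\theta$ lies in a fixed $s$-Hölder ball on $[0,1]^p$. With a suitable $\mathcal G$, the estimator attains the rate $n^{-1/(2+1/b+p/s)}$ uniformly. In the basic design, no estimator improves this rate by more than a factor of order $\log n$.

Every law in $\mathcal E$ satisfies (A1)–(A4) for every $b$. It also has $\Delta=0$ once $\mathcal G$ contains the two constant rules. Backward induction nevertheless fails on this family.

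**Theorem 3.** Let $h=h_n\ge0$ tend to zero.

1. For every sequence $a_n=o(n^{-1/4})$,
$$\liminf_n\sup_{P\in\mathcal E}P(|\hat\theta^{\rm BI}-\theta_0|>a_n)\ge1/3.$$
2. If $nh^3\to\infty$, then $\sup_{P\in\mathcal E}P(|\hat\theta^{\rm BI}-\theta_0|>ch)\to1$. This remains true when $d_{\hat\gamma}$ is replaced by the optimal rule $d_0$.

**Remark 2.** In part (2), $h$ is of larger order than both $n^{-1/3}$ and the standard error $(nh)^{-1/2}$. Intervals of width $O_p\{(nh)^{-1/2}\}$ around $\hat\theta^{\rm BI}$ therefore have worst-case coverage tending to zero. At these bandwidths, $\hat\theta$ has a better worst-case rate than the smoothed estimator that is told the optimal later rule.

### 3.2 Justification for Uniform Inference

Consider the laws with $\Delta\le\Delta_n$, and bandwidths such that
$$nh\to\infty,\qquad \sqrt{nh}\,(\varepsilon_n+\Delta_n)\to0.\tag{4}$$
For fixed $v$ and $\Delta_n=0$, the second condition is $h=o(n^{-1/(2b+1)})$. This is exactly the undersmoothing condition of Wu and Wang (2021).

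**Theorem 4.** Assume (A1)–(A3) and (4).

1. $P(\theta_0\in\mathcal C)\to1-\alpha$, uniformly over these laws and over all interior maximizers $\theta_0$.
2. If also (A4) holds, $v$ is bounded and $nh^3\ge1$, then $\sup_{\theta\in\mathcal C}\|\theta-\theta_0\|=O_p\{(nh)^{-1/2}\}$ uniformly.

**Remark 3.** Part (1) needs no uniqueness or margin condition at any stage, including the first. On the event $\theta_0\in\mathcal C$, whenever all rules in $\mathcal C$ give a patient the same treatment, so does the rule $\theta_0$. This provides simultaneous inference on individual decisions, another question raised by Wu and Wang (2021).

**Theorem 5.** Assume (A1)–(A4), (4) and $nh^3\ge1$. Let $\hat\Sigma=\hat J^{-1}\hat D(\hat\theta)\hat J^{-\top}$. Uniformly over these laws,
$$\hat\Sigma^{-1/2}\sqrt{nh}\,(\check\theta-\theta_0)\to N(0,I_k)$$
in distribution. The conditional law of $\hat\Sigma^{-1/2}\sqrt{nh}\,(\check\theta^*-\check\theta)$ has the same limit in probability. The interval (3) has coverage tending to $1-\alpha$ and length $O_p\{(nh)^{-1/2}\}$, both uniformly.

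**Remark 4.** There is no conflict with Hirano and Porter (2012). The estimator $\check\theta$ is less accurate than $\hat\theta$. As with undersmoothing in a single stage, it gives up a diverging factor in exchange for a pivot. For fixed $v$ and $\Delta=0$, that factor may diverge arbitrarily slowly. Exceptional laws require no further sacrifice.

## 4 Discussions

### 4.1 Extension to other stages

The results apply to any stage $t$. Take $x$ to be the tailoring variables of that stage, and include the rest of the earlier history in $\xi_{t+1}$. Conditions (A2)–(A4) then refer to the trial population at stage $t$.

### 4.2 On the identifiability condition

The lower bound in (A4) holds when the unrestricted optimal first-stage rule is linear with a nonvanishing slope. Indeed, suppose $z_{\theta_0}\tau(x)\ge c\,z_{\theta_0}^2$ for $x_1$ in the interval $\mathcal I$ of (A2). At $x_\theta$ we have $z_{\theta_0}=\tilde x^\top(\theta_0-\theta)$, so
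$$(\theta_0-\theta)^\top\Psi(\theta)\ge c\,c_0^2\|\theta-\theta_0\|^2.$$
Linearity of that rule is not otherwise used.

### 4.3 Limitations

We treat $b$ as known, and our constants grow exponentially with $T$. The maximization in (1) is a weighted classification problem and may be expensive for rich classes. We have not studied estimated propensity scores or finite-sample performance.

## Appendix A: Regularity Conditions and Useful Lemmas

Fix $b\ge1$, $M\ge1$ and $0<c_0\le1/16$. The ball $\mathcal H^b(M)$ consists of functions whose derivatives of orders $0,\dots,\lceil b\rceil-1$ are bounded by $M$, the last being Hölder with exponent $b-\lceil b\rceil+1$ and constant $M$.

**(K)** The kernels $K$ and $L$ are even, Lipschitz and supported on $[-1,1]$. Each has integral one and vanishing moments of integer orders $1\le j<b$. Also, $L=0$ on $[-1/2,1/2]$.

**(A1)** Given all covariates and treatments, $Y$ has second moment at least $c_0$ and fourth moment at most $M$.

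**(A2)** We have $\|\tilde x\|\le M$, $E(\tilde x\tilde x^\top)\succeq c_0I_k$ and $f\le M$. An interval $\mathcal I$ contains every point within $1/2$ of a threshold $-\tilde x^\top\theta$, $\theta\in\Theta$, and $f\ge c_0$ for $x_1\in\mathcal I$.

**(A3)** Let $Q^0$ correspond to the continuation that never treats. For every frozen $g$, every $a$ and every $\tilde x$, the function
$$x_1\mapsto q_{a,g}(x):=f(x)\{Q^g(x,a)-Q^0(x,0)\}$$
belongs to $\mathcal H^b(M)$ on $\mathcal I$.

**(A4)** The set $\Theta$ contains the ball of radius $c_0$ about $\theta_0$, and $\|\Psi(\theta)\|\ge c_0\|\theta-\theta_0\|$ on $\Theta$.

**Remark 5.** Kernels satisfying (K) are obtained by multiplying an even bump function by a suitable even polynomial. For (A3), consider the product of $f$, the transition densities and the outcome regression under a fixed treatment sequence. It suffices that its Hölder norm in $x_1$ has a bounded integral over $(\xi_2,\dots,\xi_T)$. This is because $fQ^g$ integrates these products against indicators that do not involve $x_1$. The optimal contrast $\tau$ need not be differentiable.

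The lemmas assume (A1)–(A3). Lemmas A1 and A2 hold for any bandwidth $0<h\le1/2$, and with $L$ in place of $K$. We will often use
$$\ell^b\le\varepsilon_n\le2\ell,\qquad v/(n\ell)=2\varepsilon_n^2.\tag{5}$$

**Lemma A1.** The function $\Psi$ is Lipschitz on $\Theta$, and $\Psi(\theta_0)=0$. For $\theta\in\Theta$ and frozen $g,g'$,
$$\|E\{K_h(z_\theta)\tilde xW(g)\}-\Psi(\theta)\|\le M\rho(\theta,g)+Ch^b,\tag{6}$$
$$\big|E[K_h(z_\theta)\{\Gamma(g')-\Gamma(g)\}]-\{\rho(\theta,g)-\rho(\theta,g')\}\big|\le Ch^b.\tag{7}$$

*Proof.* Fixing the value of $x_1$ in $d^{\rm opt}$ gives a frozen continuation that is optimal at that value. Hence $f\tau=\sup_gq_{1,g}-\sup_gq_{0,g}$, with suprema over all frozen $g$. By (A3), this function is $2M$-Lipschitz in $x_1\in\mathcal I$. So $\Psi$ is Lipschitz, and differentiation under the expectation gives $\nabla V=\Psi$ in the interior of $\Theta$. In particular $\Psi(\theta_0)=0$.

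For $q\in\mathcal H^b(M)$, Taylor's formula and (K) give $|\int K(u)q(y+hu)\,du-q(y)|\le Ch^b$. Apply this conditionally on $\tilde x$, at $y=-\tilde x^\top\theta$. The choice $q=\sum_a(q_{a,g'}-q_{a,g})$ gives (7).

The choice $q=q_{1,g}-q_{0,g}$ shows that the expectation in (6) is within $Ch^b$ of
$$E[\tilde xf(x_\theta)\{Q^g(x_\theta,1)-Q^g(x_\theta,0)\}].$$
Since $Q-Q^g\ge0$ pointwise, this vector is within $M\rho(\theta,g)$ of $\Psi(\theta)$. ∎

For $R\ge0$, let $Z_{K,h}(R)$ be the supremum of
$$|(P_n-P)\{K_h(z_\theta)\Gamma(g)\}|+\|(P_n-P)\{K_h(z_\theta)\tilde xW(g)\}\|$$
over $g\in\mathcal G$ and $\theta\in\Theta$ with $\|\theta-\theta_0\|\le R$.

**Lemma A2.** $EZ_{K,h}(R)\le C\sqrt{v/(nh)}\sqrt{1+R/h}$.

*Proof.* We use Theorem 2.14.1 of van der Vaart and Wellner (1996) in the following form. Suppose a separable class has envelope $F$. Suppose its $L_2(\mu)$ covering numbers at radius $u\|F\|_{\mu,2}$ are at most $(C/u)^{Cv}$, for all $0<u<1$ and all finitely supported probabilities $\mu$. Then
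$$E\sup|P_n-P|\le C\sqrt{v/n}\,\|F\|_{P,2}.\tag{8}$$

The kernel is a difference of two bounded monotone functions. Hence $\{K(z_\theta/h):\theta\in\Theta\}$ has covering numbers at most $(C/u)^C$, uniformly in $h$ (their Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). The indicators $\prod_tI(A_t=g_t)$ have covering numbers at most $(C/u)^{Cv}$.

A bound of the latter form is preserved by multiplying these two bounded classes. It is also preserved, relative to the envelope, by multiplying by a fixed function. We may take
$$F=Ch^{-1}|Y|\,I(|z_{\theta_0}|\le h+MR),$$
which has $EF^2\le C(h+R)/h^2$. Now apply (8) to each coordinate. ∎

**Lemma A3.** For all $\theta\in\Theta$ with $\|\theta-\theta_0\|\le R$,
$$\rho(\theta,\hat g_\theta)+\|\hat\Psi(\theta)-\Psi(\theta)\|\le C\{\varepsilon_n+\Delta+Z_{L,\ell}(R)\}.$$

*Proof.* By (7) and the maximizing property of $\hat g_\theta$, every $g'\in\mathcal G$ satisfies
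$$\rho(\theta,\hat g_\theta)\le\rho(\theta,g')+2Z_{L,\ell}(R)+C\ell^b.$$
Take the infimum over $g'$. The bound for $\hat\Psi$ then follows from (6). ∎

**Lemma A4.** Let $s>0$ and let $\mathcal S\subset\Theta$ be random. Suppose that for each $R\ge s$ there is a variable $N(R)\ge0$ with $EN(R)\le C\sqrt{sR}$, such that every $\theta\in\mathcal S$ within distance $R$ of $\theta_0$ is within distance $N(R)$ of it. Then, for $\lambda\ge1$,
$$P\Big(\sup_{\theta\in\mathcal S}\|\theta-\theta_0\|>\lambda s\Big)\le C\lambda^{-1/2}.$$

*Proof.* On this event some $\theta\in\mathcal S$ has distance in $(R_j/2,R_j]$, where $R_j=2^j\lambda s$ and $j\ge1$. Then $N(R_j)>R_j/2$. By Markov's inequality this has probability at most $C(2^j\lambda)^{-1/2}$. Sum over $j$. ∎

Write $\sigma_n=(nh)^{-1/2}$ and $B=\{|z_{\theta_0}|\le\ell/4\}$. Let $\mathcal F$ be generated by the indices of the observations in $B$ and the values of all other observations. If $\|\theta-\theta_0\|\le\ell/(8M)$, then $L_\ell(z_\theta)=0$ on $B$. For such $\theta$, both $\hat g_\theta$ and $\hat\Psi(\theta)$ are therefore $\mathcal F$-measurable.

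**Lemma A5.** Assume (4), and consider any sequence of laws with $\Delta\le\Delta_n$. Let $\bar\theta\in\Theta$ be $\mathcal F$-measurable and take finitely many values. Suppose $\|\bar\theta-\theta_0\|\le\ell/(8M)$ and $\bar\theta-\theta_0=o_p(\sigma_n)$. Then there is an $\mathcal F$-measurable matrix $D_n$, with eigenvalues in $[c,C]$, such that:

* given $\mathcal F$, the law of $D_n^{-1/2}S(\bar\theta)$ converges to $N(0,I_k)$ in probability;
* $\hat D(\bar\theta)-D_n=o_p(1)$ and $\max_i\|\zeta_i(\bar\theta)\|=o_p(1)$.

*Proof.* By (4) and (5), $hv/\ell\to0$. For large $n$, the terms $\zeta_i(\bar\theta)$ therefore vanish outside $B$. Given $\mathcal F$, the $n_B$ observations in $B$ are i.i.d. from $P(\cdot\mid B)$, while $\bar\theta$ and $\bar g=\hat g_{\bar\theta}$ are fixed. Since $nP(B)\ge cn\ell\to\infty$, the ratio $\kappa_n=n_B/\{nP(B)\}$ tends to one in probability.

In the expectations below, $\bar\theta$ and $\bar g$ are held fixed. The conditional mean of $S(\bar\theta)$ is $\kappa_n\sigma_n^{-1}E\{K_h(z_{\bar\theta})\tilde xW(\bar g)\}$. By Lemma A1, its norm is at most
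$$C\kappa_n\sigma_n^{-1}\{\|\bar\theta-\theta_0\|+\rho(\bar\theta,\bar g)+h^b\}.$$
Lemmas A2 and A3, with $R=\ell$, give $\rho(\bar\theta,\bar g)=O_p(\varepsilon_n+\Delta_n)$. So the conditional mean is $o_p(1)$.

The conditional second moments of the summands add up to $\kappa_nD_n$, where
$$D_n=hE\{K_h(z_{\bar\theta})^2\tilde x\tilde x^\top\Gamma(\bar g)^2\}.$$
For every $g$, adherence to $g$ has probability $2^{1-T}$ given $x$. Thus (A1) gives $c\le E\{\Gamma(g)^2\mid x\}\le C$, and (A2) bounds the eigenvalues of $D_n$.

The conditional fourth moments add up to at most $C\kappa_n/(nh)=o_p(1)$. Lyapunov's theorem, Chebyshev's inequality and Markov's inequality now give the three conclusions. ∎

## Appendix B: Proofs of the Theorems

### Proof of Theorem 1

Choose $\theta_n\in\Theta_n$ within $1/n$ of $\theta_0$. Then $\|\Psi(\theta_n)\|\le C/n\le C\varepsilon_n$. By (A4) and (2),
$$c_0\|\hat\theta-\theta_0\|\le\|\Psi(\hat\theta)-\hat\Psi(\hat\theta)\|+\|\hat\Psi(\theta_n)-\Psi(\theta_n)\|+C\varepsilon_n.$$
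Put $s=\varepsilon_n+\Delta$. If $R\ge s$ and $\|\hat\theta-\theta_0\|\le R$, Lemma A3 gives
$$\|\hat\theta-\theta_0\|\le N(R):=C\{s+Z_{L,\ell}(R)\}.$$
By Lemma A2 and (5),
$$EZ_{L,\ell}(R)\le C\varepsilon_n\sqrt{1+2R/\varepsilon_n}\le C\sqrt{sR}.$$
Apply Lemma A4 with $\mathcal S=\{\hat\theta\}$. ∎

### Proof of Theorem 2

Fix a smooth function $\phi$ with values in $[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put $\eta=c_1\ell^b$, with $c_1$ a small constant. For a function $\psi$ with $|\psi|\le1$, let $P_\psi$ be the law in the basic design with
$$E(Y\mid x_1,A_1,\xi,A_2)=-(1-A_1)x_1/4+G\psi(\xi),\qquad G=\eta A_1A_2\phi(x_1/\ell).$$
Then
$$\tau(x_1)=x_1/4+\eta\phi(x_1/\ell)E\psi_+.$$
For small $c_1$, condition (A3) holds, $\tau'\ge1/8$ and $4\eta\le\ell/2$. Hence (A1)–(A4) hold and
$$\theta_0=4\eta E\psi_+.$$
Also, $\Delta=0$ if some rule in $\mathcal G$ treats where $\psi>0$ and does not treat where $\psi<0$.

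The likelihood ratio of the sample against $\psi=0$ is $\prod_i\{1+Y_iG_i\psi(\xi_i)\}$, and
$$nEG^2\le n\eta^2\ell\le c_1^2v.\tag{9}$$

*Part (1).* Let $\xi$ be uniform on $\{-1,1\}^v$. Let $\psi$ range over the $2^v-1$ products of nonempty sets of coordinates, and let $\mathcal G$ consist of the rules $I(\psi>0)$. Its VC dimension is at most $v$. Each such law has $\theta_0=2\eta$, whereas $\psi=0$ gives $\theta_0=0$.

These functions $\psi$ are orthonormal. By (9), the $\chi^2$ divergence of the uniform mixture of their sample laws from the null law is at most
$$\frac{e^{c_1^2v}-1}{2^v-1}\le\frac{c_1^2}{\log2}.$$
For small $c_1$ the total variation distance is at most $0.1$, so the two error probabilities of any test add up to at least $0.9$. An estimator with error below $\eta$ with probability above $2/3$ under every law would give a sum below $2/3$. Thus the error $\eta\ge c\varepsilon_n$ is unavoidable.

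*Part (2).* We use the moment matching method of Lepski et al. (1999). For every even $m\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $m$ and
$$\int|w|\,d\nu_1-\int|w|\,d\nu_0\ge c/m.$$
This is Lemma 1 of Cai and Low (2011), combined with Bernstein's bound on polynomial approximation of $|w|$.

Take functions $\psi_1,\dots,\psi_v$ with values in $[0,1]$, disjoint supports and $E\psi_j(\xi)=\kappa/v$, where $\kappa\in(0,1]$ is fixed. For the present claim, let $\xi$ be uniform on $v$ shattered points and let $\psi_j$ be their indicators. Then $\kappa=1$ and $\Delta=0$. Under prior $\iota\in\{0,1\}$, let $\psi=\sum_jw_j\psi_j$ with $w_j$ i.i.d. from $\nu_\iota$.

Condition on all covariates and treatments, whose law does not depend on $\psi$. The outcomes affected by $w_1,\dots,w_v$ form independent blocks. Relative to independent fair signs, block $j$ has density
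$$\sum_{U\subset\{1,\dots,n\}}\Big(\int w^{|U|}d\nu_\iota\Big)\prod_{i\in U}Y_iG_i\psi_j(\xi_i).$$
The products of signs are orthonormal. The squared $L_2$ distance between the two block densities therefore has expectation at most $4\sum_{r>m}\Lambda^r/r!$, where $\Lambda=nEG^2/v$. For $\Lambda\le1$, summing over blocks bounds the total variation distance between the two mixtures by
$$\sqrt2\,v\Lambda^{(m+1)/2}.\tag{10}$$
By (9), $\Lambda\le c_1^2$.

Under either prior, $E\psi_+=(\kappa/v)\sum_j(w_j)_+$ has variance at most $\kappa^2/v$. Its two prior means differ by some $\varkappa\ge c\kappa/m$. Take $m=2\lceil\log v\rceil$. If $v$ is at least an absolute constant $v_0\ge2$, Chebyshev's inequality puts $E\psi_+$ within $\varkappa/4$ of its prior mean with probability at least $0.95$.

If $v<v_0$, use instead the point masses at $0$ and $1$, with $m=0$ and $\varkappa=\kappa$. In both cases (10) is below $0.1$ once $c_1\le1/(20v_0)$.

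Suppose an estimator had error below $\eta\varkappa$ with probability above $2/3$ under every law. Compare it with the midpoint of the two prior means of $\theta_0$. This test has total error at most $2(1/3+0.05)<0.9$, a contradiction. Finally, $\eta\varkappa\ge c\varepsilon_n/\log(ev)$.

*Part (3).* Repeat the last construction with $\ell=1/2$ and $m=2$, and let the number $v$ of shattered points tend to infinity with $n$ fixed. Now $\eta$ and $\varkappa$ are constants, while (10) is $O(v^{-1/2})$. ∎

### Proof of Corollary 1

Divide $[0,1]^p$ into $N^p$ equal cubes. Let $\mathcal G$ treat where a piecewise polynomial of degree below $s$ is positive, with rational coefficients chosen separately for each first treatment. Then we may take $v\asymp N^p$.

The contrast on each boundary can be approximated uniformly to within $CN^{-s}$. A wrong sign costs at most the approximation error, so $\Delta\le CN^{-s}$. Choose $N$ with $N^{-s}\asymp(N^p/n)^{b/(2b+1)}$. Theorem 1 gives the stated rate.

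For the converse, use the proof of Theorem 2(2) with the same $N$. Take $v=N^p$, let $\xi$ be uniform on the cube, and let $\psi_j$ be a rescaled smooth bump on the $j$th subcube. The contrast has $s$-Hölder norm at most $C\eta N^s\le Cc_1$, so it lies in the given ball for small $c_1$. ∎

### Proof of Theorem 3

Write $y=-\theta$ for the first-stage threshold, and let $m_\gamma(y)=E[W(d_\gamma)\bar K\{(x_1-y)/h\}]$. For large $n$ and $y$ in the ranges used below,
$$m_\gamma'(y)=-\frac12\int K(u)\tau_\gamma(y+hu)\,du,\qquad \tau_\gamma(x_1)=\frac{x_1-2y_0+x_1I(x_1>\gamma\delta)}8.$$

Let $y$ range over an interval of length $O(s_n)$ about $y_0$, with $h=O(s_n)$. Differences of the sample objective then involve only observations with $x_1$ in an interval of length $O(s_n)$. The corresponding class is bounded and has polynomial covering numbers. By (8), these differences deviate from their means by
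$$O_p(\sqrt{s_n/n})=o_p(s_n^2)\quad\text{if }ns_n^3\to\infty,\tag{11}$$
uniformly in $y$ and $\gamma$.

*Part (2).* The function $\beta(\omega)=\int K(u)(-\omega-u)_+\,du$ has second derivative $K(-\omega)$. Since $K$ is even and nonzero, $\beta(\omega)\ne0$ for some $\omega\in[0,1]$. Take $y_0=\omega h$ and $\delta=h^2$. Then $|\tau_\gamma-\tau|\le h^2$ for all $\gamma$, and
$$\tau(y_0+hu)=h\{2u+(-\omega-u)_+\}/8.$$
Since $\tau$ is Lipschitz,
$$m_\gamma'(y)=-h\beta(\omega)/16+O(h^2+|y-y_0|).$$
For small $c$, this derivative has a fixed sign and magnitude at least $ch$ on $|y-y_0|\le2ch$. One endpoint of that interval therefore beats every $y$ with $|y-y_0|\le ch$ by at least $c^2h^2$.

By (11) with $s_n=h$, the same endpoint beats these points in the sample, for all $\gamma$, with probability tending to one. This proves part (2), including the case $\gamma=0$.

*Part (1).* Choose $s_n=o(n^{-1/4})$ with $s_n/\max(a_n,n^{-1/3})\to\infty$. For those $n$ with $h>s_n/2$, use the laws from part (2). For the others, take $y_0=s_n$ and $\delta=4s_n$. We have
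$$\sqrt n\,P_n\{\Gamma(d_\gamma)-\Gamma(d_0)\}=4\sqrt n\,P_n\{Y(2A_2-1)(d_\gamma-d_0)\}.$$

Patients with $\xi=\delta$ contribute only if $|x_1|\le\delta$. Their contribution has mean $O(\sqrt n\,\delta^2)=o(1)$ and, by (8), uniform fluctuation $O_p(\sqrt\delta)$.

For patients with $\xi=1$, the variable $Y(2A_2-1)$ is a fair sign independent of $x_1$. By Donsker's theorem, their contribution converges to a multiple of two-sided Brownian motion on $[-1,1]$. Thus $\hat\gamma$ converges to the arcsine law on that interval, and
$$P(\hat\gamma>1/2)\to\frac2\pi\arcsin\frac12=\frac13.$$

If $\gamma>1/2$, then $\tau_\gamma(x_1)=(x_1-2y_0)/8$ for $x_1\le2y_0$. Since $h\le y_0/2$,
$$m_\gamma'(y)=(2y_0-y)/16\ge y_0/32\quad\text{for }|y-y_0|\le y_0/2.$$
The threshold $3y_0/2$ therefore beats every $y$ with $|y-y_0|\le y_0/4$ by at least $y_0^2/128$. By (11), $|\hat\theta^{\rm BI}-\theta_0|>s_n/4>a_n$ with probability at least $1/3-o(1)$. ∎

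### Proof of Theorem 4

It suffices to argue along arbitrary sequences of laws and maximizers. Lemma A5 with $\bar\theta=\theta_0$ shows that $S(\theta_0)^\top\hat D(\theta_0)^-S(\theta_0)$ converges in distribution to $\chi_k^2$. This proves part (1).

For part (2), note that $S(\theta)$ lies in the range of $\hat D(\theta)$. Hence $\|S(\theta)\|^2\le C\operatorname{tr}\hat D(\theta)$ on $\mathcal C$. If $\|\theta-\theta_0\|\le R$, then
$$\operatorname{tr}\hat D(\theta)\le H(R):=Ch^{-1}P_n\{Y^2I(|z_{\theta_0}|\le h+MR)\},$$
and $EH(R)\le C(1+R/h)$.

Since $\sigma_nS(\theta)=P_n\{K_h(z_\theta)\tilde xW(\hat g_\theta)\}$, condition (A4), (6) and Lemma A3 give, for such $\theta\in\mathcal C$,
$$\|\theta-\theta_0\|\le C\{\sigma_n\sqrt{H(R)}+Z_{K,h}(R)+Z_{L,\ell}(R)+\varepsilon_n+\Delta_n\}.$$
Here $v$ is bounded, and $\sigma_n\le h\le\ell$ for large $n$. By Lemma A2 and (4), the right side has mean at most a constant times $\sigma_n\sqrt{1+R/h}\le\sqrt{2\sigma_nR}$ for $R\ge\sigma_n$. Apply Lemma A4 with $\mathcal S=\mathcal C$ and $s=\sigma_n$. ∎

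### Proof of Theorem 5

Again take any sequence of laws. Condition (4) implies $\ell\to0$ and $h/\ell\to0$. Theorem 1 and (4) give $\hat\theta-\theta_0=o_p(\sigma_n)$, and $\sigma_n\le h$.

Let $\bar\theta$ be the first minimizer in (2) among the net points within $\ell/(16M)$ of $\theta_0$. Let $\bar J$ be computed like $\hat J$, but at $\bar\theta$. Then $(\bar\theta,\bar J)=(\hat\theta,\hat J)$ with probability tending to one.

For large $n$, all points used to compute $(\bar\theta,\bar J)$ lie in $\Theta$ and within $\ell/(8M)$ of $\theta_0$. So this pair is $\mathcal F$-measurable, Lemma A5 applies, and
$$\sqrt{nh}\,(\check\theta-\theta_0)=\bar J^{-1}S(\bar\theta)+o_p(1).$$

By construction $\|\bar J^{-1}\|\le1/c_J$. By Lemmas A1–A3,
$$\|\bar J\|\le C+O_p\{(\varepsilon_n+\Delta_n)/h\}=C+o_p(1).$$
Hence $\Sigma_n=\bar J^{-1}D_n\bar J^{-\top}$ has eigenvalues in $[c,C]$ with probability tending to one, and $\hat\Sigma-\Sigma_n=o_p(1)$. The matrix $\Sigma_n^{-1/2}\bar J^{-1}D_n^{1/2}$ is orthogonal and $\mathcal F$-measurable. The normal limit therefore follows from Lemma A5.

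Given the data,
$$\sqrt{nh}\,(\check\theta^*-\check\theta)=\hat J^{-1}\sum_i(r_i-1)\zeta_i(\hat\theta)$$
has mean zero and covariance $\hat\Sigma$. Lindeberg's condition holds in probability because the weights are i.i.d. with finite variance, $\sum_i\|\zeta_i(\hat\theta)\|^2=O_p(1)$ and $\max_i\|\zeta_i(\hat\theta)\|=o_p(1)$. This proves the bootstrap limit.

Consequently, with $\Phi$ the standard normal distribution function,
$$q_u^*=\sigma_n\{\hat\Sigma_{jj}^{1/2}\Phi^{-1}(u)+o_p(1)\}.$$
The claims about coverage and length follow. ∎
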